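\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{Implicit Low-Rank Regularization in Linear Neural Networks\\ without Commutativity or Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gradient descent on a two-layer linear network is known to favor low-rank predictors when the covariances of the data commute, or when the loss is nearly isotropic. We prove that neither property is needed. We consider an arbitrary smooth convex loss, with a polynomially small initialization and step size. The iterates reach the loss of any given matrix while their nuclear norm obeys a bound that depends only logarithmically on the dimension. If the loss has a bounded restricted condition number, however large, they compete with every matrix of rank $r$ while their numerical rank exceeds $r$ by at most a polylogarithmic factor. In this sense the path approximately solves reduced-rank regression on every dataset. Early stopping attains the minimax rate up to logarithms for every design of bounded condition number, and low-rank matrices are recovered from a nearly optimal number of correlated measurements. The proofs rest on an identity which writes the dynamics as mirror descent plus a double commutator, and on a sign property of that commutator.
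\end{abstract}

\section{Introduction}

A linear network with one wide hidden layer represents the same predictors as a linear model, so any difference between the two comes from training. \citet{gidel2019} identified such a difference for least squares. From a vanishing initialization, the two-layer network learns the components of the problem one after the other, and passes through low-rank solutions of increasing rank. They suggested that these intermediate points are the reason why the two-layer network can generalize better.

Their analysis requires the input covariance $\Sigma_x$ and the matrix $\Sigma_{xy}\Sigma_{xy}^\top$ to commute, up to an error that vanishes faster than any power of the initialization scale. The dynamics then splits into scalar equations. The other main approach to low-rank bias, started by \citet{li2018}, requires the Hessian of the loss to be close to the identity on low-rank matrices. Both approaches perturb a system that can be diagonalized. Neither covers a regression problem with arbitrary labels in which $\Sigma_x$ has condition number $10$, nor the cross-entropy loss.

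We show that the bias towards low rank, and its statistical benefit, hold without any such structure. We assume no commutativity, no isometry, no eigen-gap and no genericity of the data. We prove the following.
\begin{itemize}
\item For every $\Lambda$-smooth convex loss and every matrix $W^\circ$ of nuclear norm $\varrho$, gradient descent comes within $\epsilon$ of the loss of $W^\circ$ at a point of nuclear norm $\tilde O(\varrho+\Lambda\varrho^3/\epsilon)$ (Thm.~\ref{thm:smooth}). No condition number enters.
\item If the loss has restricted condition number $\kappa$ and $W^\circ$ has rank $r$, then until a stopping time set by the noise level, the iterates have numerical rank $k=\tilde O(\mathrm{poly}(\kappa)\,r)$ and their loss approaches that of $W^\circ$ at the rate $k/\text{time}^2$ (Thm.~\ref{thm:rank}). Every value of $\kappa$ is allowed, and the ratios between the singular values of $W^\circ$ play no role.
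\item As consequences, the path contains approximate solutions of all the reduced-rank regression problems (Cor.~\ref{cor:rrr}), early stopping is nearly minimax optimal where the one-layer model is not (Cor.~\ref{cor:stat}), and the limit of gradient descent recovers a low-rank matrix from measurements that are far from isotropic (Cor.~\ref{cor:sensing}).
\end{itemize}
This generality has a cost. The rank is controlled only up to powers of $\kappa$ and logarithms, and the step size must be polynomially small. We return to these points in \S\ref{sec:discussion}.

\subsection{Related Work}

Sequential learning in linear networks was described by \citet{saxe2014} for whitened inputs, and by \citet{gidel2019} for commuting covariances and discrete updates. The latter paper is our starting point. \citet{martin2026} revisit this behavior from a high-dimensional point of view, and \citet{watanabe2026} study a spiked covariance. For general data, \citet{li2021}, \citet{jacot2021} and \citet{kunin2025} propose greedy algorithms as the limit of the dynamics when the initialization tends to zero with the problem held fixed. Beyond the first transition these descriptions are conditional or conjectural, and they do not say how small the initialization must be. We do not identify a limiting path. We prove bounds that are uniform over datasets, at an explicit initialization scale.

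\citet{gunasekar2017} conjectured that the factorized dynamics minimizes the nuclear norm, and proved it for commuting measurements. The conjecture fails in general \citep{razin2020,li2021}. Thm.~\ref{thm:smooth} shows that a polynomial version of it holds along the path, for every smooth convex loss.

The closest non-asymptotic results concern matrix sensing \citep{li2018,stoger2021,ding2022,soltanolkotabi2023,jin2023}. They require a restricted isometry constant that is $O(r^{-1/2})$ and that also decreases with the condition number of the target. In our notation this forces $\kappa\le1+O(r^{-1/2})$. Within that regime they are sharper than Thm.~\ref{thm:rank}, since they identify the exact rank and allow larger steps. Guarantees for arbitrary $\kappa$, at the price of a larger rank, are known for algorithms that constrain the rank \emph{explicitly} \citep{shalev2011,jain2014}. To our knowledge, Thm.~\ref{thm:rank} is the first such guarantee for gradient descent with no constraint and no penalty.

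Global convergence of two-layer networks has been derived from the conserved imbalance between the layers \citep{du2018,min2021,zhang2026}. At small initialization the resulting rates are proportional to the initial variance, and they give no bound on the rank. We use the same conservation law, and like \citet{zhang2026} we control its discretization error with a small step. Our times depend only on the logarithm of the initial scale.

Several ideas in the proofs have precedents. The comparison with mirror descent is developed by \citet{wu2021}. The sign property in Prop.~\ref{prop:identity} is an infinitesimal relative of a trace inequality of \citet{hiai1993}. The way we absorb a perturbation into a square follows the logarithmic convexity method \citep{agmon1967}. The conversion of motion into decrease of the loss is the ``improve or localize'' argument of \citet{jin2018}.

\section{A Two-Layer Linear Model with a General Loss}

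The network has weights $A\in\R^{d\times m}$ and $B\in\R^{p\times m}$, and predicts $\hat y(x)=W^\top x$ with $W=AB^\top$. It is trained on a loss $f(W)$. The main example is least squares,
\begin{equation}\label{eq:ls}
f(W)=\frac1{2n}\|Y-XW\|_F^2,\qquad \Sigma_x:=\tfrac1nX^\top X,\qquad\Sigma_{xy}:=\tfrac1nX^\top Y,
\end{equation}
with $X\in\R^{n\times d}$ and $Y\in\R^{n\times p}$. Reduced-rank regression minimizes \eqref{eq:ls} under the constraint $\rank W\le r$. We write $W^{r,*}$ for a solution.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix are padded with zeros, and $\|R\|_{(s)}^2:=\sum_{i\le s}\sigma_i(R)^2$. The Bregman divergence of $f$ is $D_f(W',W):=f(W')-f(W)-\ip{\nabla f(W)}{W'-W}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Constants with an index are universal and fixed.

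\begin{assumption}\label{ass:loss}
The loss $f$ is convex, differentiable and nonnegative. There are an integer $s\ge1$ and numbers $\Lambda>0$ and $\mu\in[0,\Lambda]$ such that, for all $W$ and all $\Delta$ of rank at most $s$,
\[
\tfrac\mu2\|\Delta\|_F^2\le D_f(W+\Delta,W)\le\tfrac\Lambda2\|\Delta\|_F^2 .
\]
When $\mu>0$ we set $\kappa:=\Lambda/\mu$.
\end{assumption}

Three examples show its scope.
\begin{itemize}
\item \textbf{Multi-output regression.} For \eqref{eq:ls} it holds for every dataset and every $s$, with $\mu$ and $\Lambda$ the extreme eigenvalues of $\Sigma_x$.
\item \textbf{Multi-class classification.} For the cross-entropy loss it holds for every dataset and every $s$, with $\mu=0$ and $\Lambda=\|\Sigma_x\|$.
\item \textbf{Matrix sensing.} For $f(W)=\frac12\|\cA(W)-y\|^2$ with $\cA$ linear, it is a restricted isometry property in which the upper and lower constants may be arbitrarily far apart.
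\end{itemize}

\section{Gradient Dynamics as a Low-Rank Regularizer}

Let $R_t:=-\nabla f(W_t)$. Gradient descent with step size $\eta$ is $A_{t+1}=A_t+\eta R_tB_t$ and $B_{t+1}=B_t+\eta R_t^\top A_t$. After stacking the two layers, it reads
\begin{equation}\label{eq:gd}
Z_{t+1}=(I+\eta\cR_t)Z_t,\qquad Z_t:=\begin{pmatrix}A_t\\B_t\end{pmatrix},\qquad\cR_t:=\begin{pmatrix}0&R_t\\R_t^\top&0\end{pmatrix}.
\end{equation}
We call $\cR_t$ the \emph{dilation} of $R_t$. Its nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(R_t)$. We have $Z_t=\Phi_tZ_0$, where $\Phi_t:=(I+\eta\cR_{t-1})\cdots(I+\eta\cR_0)$. Let $J:=\diag(I_d,-I_p)$.

\begin{assumption}\label{ass:init}
Let $M\ge\max\{d+p,\Lambda,f(0)\}$ and $\delta\ge C_0\log M$, where $C_0$ is a large universal constant. For some $\gamma\in[-1,1]$,
\[
\|Z_0\|_F\le e^{-\delta},\qquad Z_0Z_0^\top+\gamma J\succeq e^{-4\delta}I,\qquad 0<\eta\le e^{-12\delta}.
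\]
\end{assumption}

The initialization need not be aligned with the data. Let $\alpha=e^{-3\delta/2}$. If $m\ge4(d+p)$ and the weights are independent $\mathcal N(0,\alpha^2/m)$, then the singular values of $Z_0$ lie in $[\alpha/4,2\alpha]$ with probability at least $1-2e^{-m/32}$, and we can take $\gamma=0$. Width $m=p$ is enough if $A_0=0$ and $B_0=\alpha I_p$, with $\gamma=\alpha^2/2$. One should think of $\delta$ as a multiple of $\log M$.

\subsection{Continuous dynamics}

The mechanism is easiest to see for a flow $\dot\Phi=S\Phi$ with $S$ symmetric. Gradient flow is the case $S=\cR$. We follow the logarithm
\[
\Theta:=\tfrac12\log P,\qquad P:=\Phi\Phi^\top.
\]

\paragraph{Commuting gradients.}
If the matrices $\cR$ at different times commute, then $\dot\Theta=\cR$. This is a mirror flow. The weights are of order one when $\|\Theta\|$ is of order $\delta$, so a singular value $\sigma_i$ of the gradient can persist only for a time of order $\delta/\sigma_i$. These are the transition times of \citet{gidel2019}.

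\paragraph{General gradients.}
Without commutativity there is one more term, which can be $\delta$ times larger than $\cR$. The next result, proved in \S\ref{app:identity}, gives its form. We write $[\Pi,S]:=\Pi S-S\Pi$.

\begin{proposition}\label{prop:identity}
Let $\Phi$ be invertible, let $\dot\Phi=S\Phi$ with $S$ symmetric, and let $\Pi_u:=P(P+e^{2u}I)^{-1}$. Then
\begin{equation}\label{eq:identity}
\dot\Theta=S+\int_{\R}[\Pi_u,[\Pi_u,S]]\,du .
\end{equation}
Hence $\ip{\dot\Theta}G=\cQ(S,G)$ for symmetric $G$, where $\cQ$ is the inner product
\[
\cQ(S,G):=\ip SG+\int_\R\ip{[\Pi_u,S]}{[\Pi_u,G]}\,du .
\]
Let $\omega:=\lambda_{\max}(\Theta)-\lambda_{\min}(\Theta)$. For all symmetric $H$ and $G$:
\begin{enumerate}
\item[(a)] $\cQ(\phi(H),\psi(H))\ge\ip{\phi(H)}{\psi(H)}$ whenever $\phi,\psi:\R\to\R$ are nondecreasing;
\item[(b)] $\cQ(H,H)\le(1+\omega)\|H\|_F^2$ and $|\cQ(H,G)|\le(1+\omega)\|H\|\,\|G\|_*$.
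\end{enumerate}
\end{proposition}

The usual analysis of mirror descent tests $\dot\Theta$ against a fixed comparator, and the double commutator then has no sign. By (a), it is nonnegative when tested against a nondecreasing function of the \emph{gradient}. We will therefore test it against a thresholded gradient.

\subsection{Discrete dynamics}

\paragraph{Transition times without commutativity.}
One step of \eqref{eq:gd} is exactly the flow of $S=\eta^{-1}\log(I+\eta\cR_t)$ for a time $\eta$. So Prop.~\ref{prop:identity} applies to the iterates, and we never compare them with gradient flow. Call $t$ \emph{admissible} if
\[
\max_{i\le t}\|Z_i\|_F\le\tfrac12e^{\delta}\qquad\text{and}\qquad\sum_{i<t}\eta\|R_i\|^2\le\tfrac14e^{2\delta}.
\]
Lemma~\ref{lem:apriori} shows that every $t$ with $\eta t\le e^\delta$ is admissible. The \emph{window of length $\ell$ at $t$} is the set of integers $t'$ with $0\le\eta(t'-t)\le\ell$.

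\begin{proposition}\label{prop:move}
Let Assumps.~\ref{ass:loss} and~\ref{ass:init} hold. Let $\rho:=\sigma_j(R_t)>0$, with $s\ge300\,\delta j$ and $\|R_t\|\le M\rho$. If the window of length $\ell:=40\delta/\rho$ at $t$ consists of admissible times, then it contains a time $t'$ such that
\[
\|R_{t'}-R_t\|_{(s)}^2>\frac{j\rho^2}{72\,\delta}.
\]
\end{proposition}

The proof is in \S\ref{app:move}. The factor $j$ says that the $j$ leading components of the gradient are processed in parallel. It is the source of the linear dependence on the rank in Thm.~\ref{thm:rank}.

\paragraph{Smooth convex losses.}
Our first theorem, proved in \S\ref{app:smooth}, uses no lower bound on the curvature.

\begin{theorem}\label{thm:smooth}
Let Assumps.~\ref{ass:loss} and~\ref{ass:init} hold with $\mu=0$ and $s\ge300\,\delta$. Let $\varrho,\epsilon\in[e^{-\delta/10},e^{\delta/10}]$, let $\|W^\circ\|_*\le\varrho$, and set
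\[
N:=\delta\varrho+\frac{\delta^3\Lambda\varrho^3}{\epsilon}.
\]
Then there is a first time $t_\epsilon$ at which $f(W_{t_\epsilon})\le f(W^\circ)+\epsilon$, and
\[
\eta t_\epsilon\le\frac{CN}\epsilon,\qquad\max_{t\le t_\epsilon}\|W_t\|_*\le CN .
\]
\end{theorem}

If $f$ is $\Lambda$-smooth in all directions, this bound on the time also bounds the rank. We say that $W$ has \emph{numerical rank at most $k$} if it lies within $e^{-\delta}/2$, in nuclear norm, of a matrix of rank at most $k$. By Lemmas~\ref{lem:loss}--\ref{lem:rank}, the numerical rank of $W_{t_\epsilon}$ is at most $1+8\Lambda f(W_0)(\eta t_\epsilon/\delta)^2$. The dimensions enter these bounds only through $\delta$.

\paragraph{Losses with a restricted condition number.}
With curvature, the rank is nearly linear in that of the comparator. This is our main result.

\begin{theorem}\label{thm:rank}
There are universal constants $c_1,C_1>0$ such that the following holds. Let $1\le r\le\min(d,p)$. Let Assumps.~\ref{ass:loss} and~\ref{ass:init} hold with
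\[
\mu\ge1/M,\qquad\delta\ge C_1\sqrt\kappa\log M,\qquad s=2k,\qquad k:=\lceil\kappa^4\delta^8r\rceil .
\]
Let $W^\circ$ be any matrix of rank at most $r$, and let $\lambda\ge\|\nabla f(W^\circ)\|_{(s)}/\sqrt s$; for instance, $\lambda=\|\nabla f(W^\circ)\|$. Then, for all $t\ge1$ such that
\[
\eta t\le T:=\min\Big\{\frac{c_1\delta}{\sqrt\kappa\,\lambda},\;e^{c_1\delta/\sqrt\kappa}\Big\},
\]
the iterate $W_t$ has numerical rank at most $k$, and
\begin{align}
f(W_t)-f(W^\circ)&\le\frac{Ck}{\mu(\eta t)^2},\label{eq:rate}\\
\mu\|W_t-W^\circ\|_F^2+D_f(W_t,W^\circ)&\le\frac{Ck}\mu\Big(\lambda^2+\frac1{(\eta t)^2}\Big).\label{eq:error}
\end{align}
\end{theorem}

\begin{proof}[Proof sketch]
Suppose that the numerical rank has stayed below $k$ so far, and that the loss exceeds $f(W^\circ)$ by $\cG$. Then either the loss is already decreasing quickly, or $\|R_t\|_{(r)}^2\gtrsim\mu\cG$. In the second case, Prop.~\ref{prop:move} forces the gradient to move. So the weights move, and the loss decreases. This gives \eqref{eq:rate}. By smoothness, the average of the $k$ largest singular values of $R_t$ is then $O(\sqrt\kappa(\lambda+1/\eta t))$. The sum of these averages over time bounds $\log\sigma_k(\Phi_t)$, and it stays below $\delta/2$. Hence at most $k$ directions can have grown out of the initialization, which closes the induction. The details are in \S\ref{app:rank}.
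\end{proof}

\paragraph{Reduced-rank regression on every dataset.}
For least squares, let $\mathcal X(W):=f(W)-\min f$. A single run satisfies the next statement for all $r$ at once. The corollaries are proved in \S\ref{app:cor}.

\begin{corollary}\label{cor:rrr}
Let $f$ be the loss \eqref{eq:ls}, with arbitrary $Y$ and with the eigenvalues of $\Sigma_x$ in $[\mu,\Lambda]$. Let Assump.~\ref{ass:init} hold with $\mu\ge1/M$ and $\delta\ge C_1\sqrt\kappa\log M$. For every $1\le r\le\min(d,p)$, some iterate $W_t$ has numerical rank at most $\lceil\kappa^4\delta^8r\rceil$ and satisfies
\[
\mathcal X(W_t)\le\Big(1+\frac{C\kappa^2}{\delta^2}\Big)\mathcal X(W^{r,*})+e^{-c_1\delta/\sqrt\kappa}.
\]
\end{corollary}

The rank must be allowed to grow with $\kappa$, even for commuting covariances. Take $\Sigma_x=\diag(1,\kappa,\dots,\kappa)$ and $\Sigma_{xy}=\diag(1,2,\dots,2)$, with $q=\lfloor\kappa/16\rfloor$ repeated entries, and start from $A_0=0$ and $B_0=\alpha I$. The best rank-one predictor fits the first coordinate and lowers the loss by $1/2$. The other $q$ coordinates together lower it by at most $1/8$. However, the dynamics is diagonal, and as $\alpha\to0$ they are learned in half the time needed for the first. So the rank is $q+1$ by the time the loss has dropped by $1/4$. The example also shows that the exact identification with $W^{r,*}$ in \citet[Cor.~2]{gidel2019} requires the components to be ordered in the same way by their singular values and by their contributions to the loss.

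\section{Statistical Consequences}

\subsection{Multi-Output Regression with a General Design}

Let $Y=XW^\star+E$, where $X$ is fixed and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. Let $\Lambda=\|\Sigma_x\|$, and set
\[
\Err(W):=\frac1{2n}\|X(W-W^\star)\|_F^2,\qquad\lambda:=\frac{2\sigma}{\sqrt n}\big(\sqrt{\tr\Sigma_x}+\sqrt{p\Lambda}\big).
\]

\begin{corollary}\label{cor:stat}
With probability at least $1-\exp(-(p+\tr\Sigma_x/\Lambda)/2)$, the following holds for every run that satisfies Assump.~\ref{ass:init} with $\lambda,\Lambda\in[1/M,M]$.
\begin{enumerate}
\item[(a)] For any design, if $\|W^\star\|_*\le\varrho$ with $\varrho\in[1/M,M]$, then some iterate satisfies
\[
\Err(W_t)\le C\big(\delta\lambda\varrho+\sqrt{\delta^3\lambda\Lambda\varrho^3}\big).
\]
\item[(b)] Suppose that $\Sigma_x\succeq\mu I$ with $\mu\ge1/M$, that $\delta\ge C_1\sqrt\kappa\log M$, and that $\rank W^\star\le r$ with $r\ge1$. Then at $t=\lfloor1/(\eta\lambda)\rfloor$,
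\[
\Err(W_t)\le C\kappa^5\delta^8\,\frac{\sigma^2r(d+p)}n .
\]
\end{enumerate}
\end{corollary}

For bounded $\kappa$, part (b) is the minimax rate $\sigma^2r(d+p)/n$ \citep{rohde2011,bunea2011} up to logarithms. The stopping time does not depend on $r$, and no lower bound on the signal is needed. Part (a) has a slower rate, but it allows singular and arbitrarily ill-conditioned designs. For bounded $\sigma$, $\Lambda$ and $\varrho$, the error is small once $n$ exceeds $\tr\Sigma_x+p$ by a polylogarithmic factor.

The one-layer model has neither property. If $\Sigma_x=I$, its iterates from zero are $\theta_t\Sigma_{xy}$ with $\theta_t=1-(1-\eta)^t$. Their expected error is
\[
\tfrac12(1-\theta_t)^2\|W^\star\|_F^2+\tfrac12\theta_t^2\,\frac{\sigma^2dp}n\;\ge\;\tfrac14\min\Big\{\|W^\star\|_F^2,\frac{\sigma^2dp}n\Big\}.
\]
The second layer thus replaces $dp$ by $r(d+p)$, up to logarithms.

\subsection{Matrix Sensing with Correlated Measurements}

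Without noise, early stopping is not needed.

\begin{corollary}\label{cor:sensing}
Let $f(W)=\frac12\|\cA(W-W^\circ)\|^2$, with $\cA$ linear and $\rank W^\circ\le r$. Let the hypotheses of Thm.~\ref{thm:rank} hold, and let the nonzero eigenvalues of $\cA^*\cA$ be at least $1/M$. Then $W_t$ converges to a matrix $W_\infty$ with $f(W_\infty)=0$, and
\[
\|W_\infty-W^\circ\|_F\le e^{-c_1\delta/(4\sqrt\kappa)}.
\]
\end{corollary}

For example, let $\cA(W)_i=\ip{X_i}W/\sqrt n$, where $X_1,\dots,X_n$ are independent centered Gaussian matrices. Let their common covariance on $\R^{dp}$ be arbitrary, with eigenvalues in $[1,\kappa_0]$. Suppose that $C\kappa_0s(d+p)\le n\le dp/2$. By standard Gaussian estimates \citep[Ch.~7 and~9]{vershynin2018}, with high probability Assump.~\ref{ass:loss} holds with $\mu=1/4$ and $\Lambda=4\kappa_0$, and the nonzero eigenvalues of $\cA^*\cA$ are at least $c$. So for any fixed $\kappa_0$, a number of measurements of order $r(d+p)\log^8M$ suffices for gradient descent to select, among all interpolating matrices, one that is polynomially close to $W^\circ$.

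\section{Discussion}\label{sec:discussion}

The low-rank bias of a two-layer linear network does not depend on a basis in which the dynamics decouples. It follows from the multiplicative form of the update, the conservation law between the layers, and the convexity of the loss. These suffice to prove, for general data, the gain in generalization that \citet{gidel2019} anticipated.

Several questions remain open. We need a polynomially small step mainly to keep the conservation law accurate, and we do not know whether the theorems hold for a constant step. In Thm.~\ref{thm:rank} the degree of this polynomial grows like $\sqrt\kappa$. The exponents of $\kappa$ and $\delta$ are unlikely to be sharp, and they make the rank bound informative only in very high dimension. Since the bounds grow with $\delta$, they do not describe the limit $\delta\to\infty$ in a fixed dimension. Finally, the rate in Cor.~\ref{cor:stat}(a) is slower than the rate $\lambda\varrho$ of explicit nuclear-norm regularization, and we do not know whether this gap is real.

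\appendix

\section{Preliminary Estimates}

Assumps.~\ref{ass:loss} and~\ref{ass:init} are in force in both appendices. We write
\[
\xi:=e^{-\delta},\qquad f_t:=f(W_t),\qquad g_t:=\|\cR_tZ_t\|_F=\big(\|R_tB_t\|_F^2+\|R_t^\top A_t\|_F^2\big)^{1/2}.
\]
Since $M\ge2$ and $\delta\ge C_0\log M$, any given polynomial in $M$ and $\delta$ is at most $e^{\delta/100}$ once $C_0$ is large enough. We use this finitely many times without comment. The constants $c$ and $C$ do not depend on $C_0$ or $C_1$. For any $R$ with dilation $\cR$, and any $Z$ with product $W=AB^\top$, we have
\begin{equation}\label{eq:basic}
\ip RW=\tfrac12\ip Z{\cR Z},\qquad\|W\|_*\le\|A\|_F\|B\|_F\le\tfrac12\|Z\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:loss}
Let $W$ and $\Delta$ be arbitrary, and let $D:=D_f(W+\Delta,W)$.
\begin{enumerate}
\item[(a)] $D\le\frac\Lambda2\|\Delta\|_*^2$.
\item[(b)] $\|\nabla f(W)\|_{(s)}^2\le2\Lambda f(W)$ and $\|\nabla f(W+\Delta)-\nabla f(W)\|_{(s)}^2\le2\Lambda D$.
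\item[(c)] Suppose that $\mu>0$ and that $\Delta=\Delta_1+\Delta_2$, with $\rank\Delta_1\le s$ and $\|\Delta_2\|_*\le\xi$. Put $x:=\|\Delta_1\|_F+\xi$. Then $\|\Delta\|_F\le x$, $\|\Delta\|_*\le\sqrt s\,x$ and $\frac\mu8x^2\le D+\Lambda\xi^2$. Moreover, for every matrix $R$,
\begin{equation}\label{eq:young}
\ip R\Delta\le\tfrac12(D+\Lambda\xi^2)+\tfrac4\mu\|R\|_{(s)}^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h(\Delta):=D_f(W+\Delta,W)$ is convex.

(a) By the singular value decomposition, $\Delta$ is a convex combination of matrices of rank at most one and Frobenius norm $\|\Delta\|_*$. Apply Jensen's inequality to $h$.

(b) Let $G$ be a best rank-$s$ approximation of $\nabla f(W)$. Then $0\le f(W-G/\Lambda)\le f(W)-\|G\|_F^2/(2\Lambda)$, which is the first inequality. The function $D_f(\cdot,W)$ is nonnegative and has the same Bregman divergence as $f$. Applying the first inequality to it at $W+\Delta$ gives the second.

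(c) The bounds on the norms are immediate. By convexity and (a),
\[
\tfrac\mu8\|\Delta_1\|_F^2\le h(\Delta_1/2)\le\tfrac12h(\Delta)+\tfrac12h(-\Delta_2)\le\tfrac12D+\tfrac\Lambda4\xi^2 .
\]
Hence $\frac\mu8x^2\le\frac\mu4\|\Delta_1\|_F^2+\frac\mu4\xi^2\le D+\Lambda\xi^2$. Finally, $\ip R\Delta\le\|R\|_{(s)}x\le\frac\mu{16}x^2+\frac4\mu\|R\|_{(s)}^2$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let $t$ be admissible. Then:
\begin{enumerate}
\item[(a)] $f_t\le2M$, $\|R_t\|\le\|R_t\|_{(s)}\le2M$, and $f_{t+1}\le f_t-\frac\eta2g_t^2$. For all $i\le i'\le t+1$,
\begin{equation}\label{eq:localize}
\|Z_{i'}-Z_i\|_F^2\le2\eta(i'-i)(f_i-f_{i'}).
\end{equation}
\item[(b)] $\|\Phi_t\|\le e^{3\delta}$, $\|\Phi_t^{-1}\|\le2e^{3\delta}$, and $\|A_t^\top A_t-B_t^\top B_t\|\le2\xi^2$.
\end{enumerate}
Moreover, every $t$ with $\eta t\le e^\delta$ is admissible.
\end{lemma}

\begin{proof}
(a) Since $\|W_0\|_*\le\xi^2/2$, Lemma~\ref{lem:loss}(a,b) gives $f_0\le2M$. Suppose by induction that $f_t\le2M$. Then $\|R_t\|_{(s)}\le2M$ by Lemma~\ref{lem:loss}(b). With $A':=R_tB_t$ and $B':=R_t^\top A_t$, the increment of the product is
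\[
\Delta=\eta(A'B_t^\top+A_tB'^\top)+\eta^2A'B'^\top .
\]
Therefore $\ip{R_t}\Delta\ge\eta g_t^2-\eta^2Mg_t^2$, and $\|\Delta\|_*\le\eta g_t\|Z_t\|_F+\frac12\eta^2g_t^2\le\eta g_te^\delta$. By Lemma~\ref{lem:loss}(a),
\[
f_{t+1}\le f_t-\eta g_t^2\big(1-\eta M-\tfrac12\eta Me^{2\delta}\big)\le f_t-\tfrac\eta2g_t^2 .
\]
As $\|Z_{t+1}-Z_t\|_F=\eta g_t$, the Cauchy--Schwarz inequality gives \eqref{eq:localize}.

(b) We use induction again. Since $J\cR_i=-\cR_iJ$, we have $(I+\eta\cR_i)J(I+\eta\cR_i)=J+\eta^2\cR_iJ\cR_i$. Hence $\Phi_t^\top J\Phi_t=J+\mathcal E$, where
\[
\|\mathcal E\|\le\eta^2\sum_{i<t}\|R_i\|^2\|\Phi_i\|^2\le e^{-12\delta}\cdot\tfrac14e^{2\delta}\cdot e^{6\delta}=\tfrac14e^{-4\delta}.
\]
So $J+\mathcal E$ and $\Phi_t$ are invertible, $\|(J+\mathcal E)^{-1}-J\|\le\frac12e^{-4\delta}$, and $J=\Phi_t(J+\mathcal E)^{-1}\Phi_t^\top$. It follows that
\[
Z_tZ_t^\top+\gamma J=\Phi_t\big(Z_0Z_0^\top+\gamma(J+\mathcal E)^{-1}\big)\Phi_t^\top\succeq\tfrac12e^{-4\delta}\,\Phi_t\Phi_t^\top .
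\]
Thus $\|\Phi_t\|^2\le2e^{4\delta}(\frac14e^{2\delta}+1)\le e^{6\delta}$. The other two bounds follow from $\Phi_t^{-1}=(J+\mathcal E)^{-1}\Phi_t^\top J$ and from $A_t^\top A_t-B_t^\top B_t=Z_0^\top(J+\mathcal E)Z_0$.

For the last claim, note that $0$ is admissible. Let $t-1$ be admissible and $\eta t\le e^\delta$. By (a), $\|Z_t\|_F\le\xi+2\sqrt{Me^\delta}\le\frac12e^\delta$ and $\sum_{i<t}\eta\|R_i\|^2\le4M^2e^\delta\le\frac14e^{2\delta}$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $k\ge1$ is an integer, $t$ is admissible and $\sum_{i<t}\eta\|R_i\|_{(k)}\le\frac12\delta\sqrt k$, then $W_t$ has numerical rank at most $k$.
\end{lemma}

\begin{proof}
We may assume that $k<\min(d,p)$. The product of the $k$ largest singular values is submultiplicative \citep[Thm.~3.3.4]{horn1991}. The $k$ largest singular values of $I+\eta\cR_i$ are $1+\eta\sigma_l(R_i)$ for $l\le k$. Hence
\[
k\log\sigma_k(\Phi_t)\le\sum_{i<t}\sum_{l\le k}\eta\,\sigma_l(R_i)\le\sqrt k\sum_{i<t}\eta\|R_i\|_{(k)}\le\tfrac12k\delta .
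\]
So $Z_t=\Phi_tZ_0$ is within $e^{\delta/2}\|Z_0\|_F\le\sqrt\xi$, in Frobenius norm, of a matrix of rank at most $k$. By the Eckart--Young theorem, there is an orthogonal projector $O$ of rank at most $k$ such that $\|Z_t(I-O)\|_F^2\le\xi$. Applying \eqref{eq:basic} to $Z_t(I-O)$ gives $\|W_t-A_tOB_t^\top\|_*\le\xi/2$.
\end{proof}

We say that the loss \emph{falls at rate $v$ from $i$ to $i'$} if $i'>i$ and $f_i-f_{i'}\ge v\,\eta(i'-i)$. Given a comparator $W^\circ$, let $\cG_i:=f_i-f(W^\circ)$.

\begin{lemma}\label{lem:sum}
Let $t$ be admissible, with $\cG_t>0$. Let $v$ be a nondecreasing and $L$ a nonincreasing positive function on $(0,\infty)$. Suppose that, for each $i<t$, either $\eta(t-i)\le L(\cG_i)$, or the loss falls at rate $v(\cG_i)$ from $i$ to some $i'\le t$. Then
\[
\eta t\le L(\cG_t)+\int_{\cG_t}^\infty\frac{dx}{v(x)} .
\]
\end{lemma}

\begin{proof}
Start from $i=0$ and jump from $i$ to $i'$ for as long as the second alternative holds. A jump satisfies $\eta(i'-i)\le(\cG_i-\cG_{i'})/v(\cG_i)\le\int_{\cG_{i'}}^{\cG_i}dx/v(x)$. When the jumps stop, $\eta(t-i)\le L(\cG_i)\le L(\cG_t)$.
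\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Prop.~\ref{prop:identity}}\label{app:identity}

We have $\dot P=SP+PS$ and $\log P=\int_0^\infty\big((1+z)^{-1}I-(P+zI)^{-1}\big)dz$. Differentiating and substituting $z=e^{2u}$ gives
\[
\dot\Theta=\frac12\int_0^\infty(P+zI)^{-1}(SP+PS)(P+zI)^{-1}dz=\int_\R\big((I-\Pi_u)S\Pi_u+\Pi_uS(I-\Pi_u)\big)du .
\]
The integrand equals
\[
[\Pi_u,[\Pi_u,S]]+(\Pi_u-\Pi_u^2)S+S(\Pi_u-\Pi_u^2).
\]
Now $\partial_u\Pi_u=-2(\Pi_u-\Pi_u^2)$, and $\Pi_u$ goes from $I$ to $0$ as $u$ runs over $\R$. So $\int(\Pi_u-\Pi_u^2)du=\frac12I$, which proves \eqref{eq:identity}. The map $[\Pi_u,\cdot\,]$ is self-adjoint for the Frobenius inner product, so $\ip{\dot\Theta}G=\cQ(S,G)$.

(a) In an orthonormal eigenbasis of $H$, with eigenvalues $h_a$,
\[
\ip{[\Pi_u,\phi(H)]}{[\Pi_u,\psi(H)]}=\sum_{a,b}(\Pi_u)_{ab}^2\,\big(\phi(h_a)-\phi(h_b)\big)\big(\psi(h_a)-\psi(h_b)\big)\ge0 .
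\]

(b) Let $w(u):=\lambda_{\max}(\Pi_u)-\lambda_{\min}(\Pi_u)\in[0,1]$. The matrix $\Pi_u$ is within $w(u)/2$ of a multiple of $I$ in operator norm. Hence $[\Pi_u,\cdot\,]$ multiplies each of the operator, Frobenius and nuclear norms by at most $w(u)$. The eigenvalues of $\Pi_u$ are $\pi(u-\theta)$, where $\pi(x):=(1+e^{2x})^{-1}$ and $\theta$ ranges over the eigenvalues of $\Theta$. Therefore
\[
\int w(u)^2du\le\int\big(\pi(u-\lambda_{\max}(\Theta))-\pi(u-\lambda_{\min}(\Theta))\big)du=\omega .
\]
Both inequalities follow. \qed

\subsection{Proof of Prop.~\ref{prop:move}}\label{app:move}

Suppose that $\|R_i-R_t\|_{(s)}^2\le j\rho^2/(72\delta)$ for every $i$ in the window. By functional calculus, define
\[
G:=(\cR_t-\rho/2)_+,\qquad H:=\min(\cR_t,\rho/2).
\]
These are nondecreasing functions of $\cR_t$. They satisfy $\cR_t=G+H$, $G\succeq0$, $\tr G\ge j\rho/2$ and $\ip HG=\frac\rho2\tr G$.

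Fix $i$ in the window and let $S:=\eta^{-1}\log(I+\eta\cR_i)$. The path $\tau\mapsto e^{\tau S}\Phi_i$, for $0\le\tau\le\eta$, joins $\Phi_i$ to $\Phi_{i+1}$. By Lemma~\ref{lem:apriori}, $\|\Theta\|\le4\delta$ along this path. So $1+\omega\le9\delta$ in Prop.~\ref{prop:identity}.

Write $S=\cR_t+E_1+E_2$, where $E_1$ is the dilation of a best rank-$s$ approximation of $R_i-R_t$. Then
\[
\|E_1\|_F^2\le\frac{j\rho^2}{36\delta},\qquad\|E_2\|\le\sigma_{s+1}(R_i-R_t)+\|S-\cR_i\|\le\rho\sqrt{\frac j{72\delta s}}+\eta\|R_i\|^2 .
\]
The first term on the right is at most $\rho/(144\delta)$, because $s\ge300\delta j$. So is the second, because $\|R_i\|\le2M$ and $\|R_i\|\le\|R_t\|+\sqrt j\,\rho\le2M\rho$. Thus $\|E_2\|\le\rho/(72\delta)$.

We expand $\cQ(S,G)$ into three terms. By Prop.~\ref{prop:identity}, and by completing a square in the second line,
\begin{align*}
\cQ(H,G)&\ge\tfrac\rho2\tr G,\\
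\cQ(G+E_1,G)&\ge-\tfrac14\cQ(E_1,E_1)\ge-\tfrac1{16}j\rho^2\ge-\tfrac\rho8\tr G,\\
\cQ(E_2,G)&\ge-9\delta\|E_2\|\tr G\ge-\tfrac\rho8\tr G .
\end{align*}
Hence $\ip{\dot\Theta}G\ge\frac\rho4\tr G$ along the path. The matrix $G$ does not depend on $i$. Summing over the $n_0:=\lfloor\ell/\eta\rfloor$ steps of the window gives
\[
\tfrac\rho4\,\eta n_0\tr G\le\ip{\Theta_{t+n_0}-\Theta_t}G\le8\delta\tr G .
\]
So $\eta n_0\le32\delta/\rho$. This contradicts $\eta n_0>40\delta/\rho-\eta$, since $\eta\rho\le1$. \qed

\subsection{From a moving gradient to a decreasing loss}

\begin{lemma}\label{lem:progress}
Let $\rho:=\sigma_j(R_t)>0$ and $s\ge300\delta j$. Suppose that the window of length $\ell:=40\delta/\rho$ at $t$ consists of admissible times. Then the loss falls at rate $v$ from $t$ to some time of the window, in each of the following cases.
\begin{enumerate}
\item[(a)] $j=1$, and $v=c\rho^3/(\Lambda\delta^3)$.
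\item[(b)] $\mu>0$, $\rho\ge e^{-2\delta/3}$, $l\,\sigma_l(R_t)^3\le j\rho^3$ for all $l\le j$, the iterates of the window have numerical rank at most $s/2$, and $v=cj\rho^3/(\Lambda\kappa\delta^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\|R_t\|\le j^{1/3}\rho\le M\rho$, so Prop.~\ref{prop:move} provides a time $t'$. Put $\Delta:=W_{t'}-W_t$, $U:=Z_{t'}-Z_t$ and $D:=D_f(W_{t'},W_t)$. By Lemma~\ref{lem:loss}(b), and since $f_{t'}\le f_t$,
\begin{equation}\label{eq:twosides}
\frac{j\rho^2}{144\,\Lambda\delta}<D\le\ip{R_t}\Delta .
\end{equation}
Suppose that the loss does not fall at rate $v$ from $t$ to any time of the window. The window contains $t+1$, so $g_t^2\le2v$ by Lemma~\ref{lem:apriori}(a). By \eqref{eq:localize}, $\|U\|_F^2\le2v\ell^2$.

For $K\ge1$, split the singular value decomposition of $R_t$ as $R_t=R^{\rm hi}+R^{\rm lo}$, where $R^{\rm hi}$ contains the singular values larger than $K\rho$. The dilation of $R^{\rm lo}$ satisfies $\|\cR^{\rm lo}\|\le K\rho$ and $\|\cR^{\rm lo}Z_t\|_F\le g_t$. By \eqref{eq:basic},
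\begin{equation}\label{eq:low}
\ip{R^{\rm lo}}\Delta=\ip{\cR^{\rm lo}Z_t}U+\tfrac12\ip U{\cR^{\rm lo}U}\le2v\ell+K\rho v\ell^2\le2K\rho v\ell^2 .
\end{equation}

(a) Take $K=1$, so that $R^{\rm hi}=0$. Then \eqref{eq:twosides} and \eqref{eq:low} give $\rho^2/(144\Lambda\delta)<3200\,v\delta^2/\rho$. This is false if $c$ is small enough.

(b) If $\sigma_l(R_t)>K\rho$, then $l<j$, and hence $l\le j/K^3$. Since $\sum_{l\le y}l^{-2/3}\le3y^{1/3}$,
\[
\|R^{\rm hi}\|_F^2\le\sum_{l\le j/K^3}(j\rho^3/l)^{2/3}\le\frac{3j\rho^2}K .
\]
The matrix $\Delta$ satisfies the hypothesis of Lemma~\ref{lem:loss}(c). We bound $\ip{R^{\rm hi}}\Delta$ by \eqref{eq:young} and $\ip{R^{\rm lo}}\Delta$ by \eqref{eq:low}, and move $D/2$ to the left-hand side. This gives
\[
\frac{j\rho^2}{144\,\Lambda\delta}<D\le\frac{24j\rho^2}{\mu K}+\Lambda\xi^2+\frac{6400\,Kv\delta^2}\rho .
\]
Take $K=3\cdot24\cdot144\,\kappa\delta$. The first term on the right is then one third of the left-hand side. The second is at most one third of it, because $\rho\ge e^{-2\delta/3}$. So is the last, if $c$ is small enough. This is a contradiction.
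\end{proof}

\subsection{Proof of Thm.~\ref{thm:smooth}}\label{app:smooth}

Consider any $t$ with $\eta t\le e^\delta$ and $\cG_t>\epsilon$. For $i<t$ we have $\cG_i>\epsilon$, and by convexity,
\[
\cG_i\le\ip{R_i}{W^\circ-W_i}\le\varrho\|R_i\|-\ip{R_i}{W_i}.
\]
We distinguish two types of times.

\emph{Type I:} $-\ip{R_i}{W_i}\ge\cG_i/2$. By \eqref{eq:basic}, $g_i\|Z_i\|_F\ge\cG_i$. Also $\eta g_i^2\le\eta M^2e^{2\delta}\le\epsilon$, so
\[
\|Z_{i+1}\|_F^2=\|Z_i\|_F^2+4\eta\ip{R_i}{W_i}+\eta^2g_i^2\le\|Z_i\|_F^2 .
\]

\emph{Type II:} all other times. Then $\|R_i\|\ge\cG_i/(2\varrho)$. Let $L(x):=80\delta\varrho/x$. If $\eta(t-i)>L(\cG_i)$, the window of Lemma~\ref{lem:progress}(a) ends before $t$. So the loss falls at rate $\cG_i^3/a$ from $i$ to some $i'\le t$, where $a:=C\Lambda\delta^3\varrho^3$. By \eqref{eq:localize},
\[
\|Z_{i'}-Z_i\|_F\le\sqrt{2a}\;\frac{\cG_i-\cG_{i'}}{\cG_i^{3/2}}\le\sqrt{2a}\int_{\cG_{i'}}^{\cG_i}x^{-3/2}\,dx .
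\]

\paragraph{Bound on the norm.}
Start from $i=0$. Go to $i+1$ from a time of type I, and to $i'$ from a time of type II, until $\eta(t-i)\le L(\cG_i)$. At that point \eqref{eq:localize} gives $\|Z_t-Z_i\|_F^2\le2L(\cG_i)\cG_i=160\delta\varrho$. Moves of type I do not increase the norm. Hence
\[
\|Z_t\|_F\le\xi+\sqrt{8a/\epsilon}+\sqrt{160\delta\varrho}\le C\sqrt N .
\]
The same bound holds at all earlier times, since they satisfy the same hypotheses as $t$.

\paragraph{Bound on the time.}
From a time of type I, the loss falls in one step at rate $g_i^2/2\ge\cG_i^2/(CN)$. For a time of type II, the rate found above satisfies $\cG_i^3/a\ge\cG_i^2/(CN)$. Lemma~\ref{lem:sum} gives
\[
\eta t\le L(\epsilon)+\int_\epsilon^\infty\frac{CN}{x^2}\,dx\le\frac{CN}\epsilon .
\]
By the restrictions on $\varrho$ and $\epsilon$, this bound is less than $e^\delta/2$. So $t_\epsilon$ exists and is admissible. If $t_\epsilon=0$ there is nothing to prove, since $\xi^2\le N$. Otherwise both bounds hold up to time $t_\epsilon-1$. The last step adds $\eta\le N/\epsilon$ to the time, and at most $\eta Me^\delta\le\sqrt N$ to $\|Z\|_F$. We conclude with \eqref{eq:basic}. \qed

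\subsection{Proof of Thm.~\ref{thm:rank}}\label{app:rank}

We take $c_1\le1/4$, so that all times with $\eta t\le T$ are admissible. We prove by induction on such $t$ that
\begin{equation}\label{eq:induction}
\sum_{i<t}\eta\|R_i\|_{(s)}\le\tfrac12\delta\sqrt k .
\end{equation}
This is trivial for $t=0$. Assume it for some $t$. By Lemma~\ref{lem:rank}, every $W_i$ with $i\le t$ has numerical rank at most $k$. In particular, Lemma~\ref{lem:loss}(c) applies to $\pm(W_i-W^\circ)$. We deduce \eqref{eq:rate} and \eqref{eq:error} at time $t$ if $t\ge1$, and then \eqref{eq:induction} at time $t+1$.

\paragraph{Step 1: a large excess loss forces a large gradient.}
Fix $i\le t$ and drop the index $i$. Let $\Delta:=W^\circ-W$, and let $x$ be as in Lemma~\ref{lem:loss}(c). Let $V$ be the orthogonal projector onto the row space of $W^\circ$, and let $B_\perp:=(I-V)B$. Then $\Delta(I-V)=-AB_\perp^\top$, so
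\begin{equation}\label{eq:gap}
\cG+D_f(W^\circ,W)=\ip R\Delta=\ip{RV}\Delta-\ip{R^\top A}{B_\perp}\le\|R\|_{(r)}\,x+g\|B_\perp\|_F .
\end{equation}
By Lemma~\ref{lem:apriori}(b), $B_\perp^\top B_\perp\preceq B^\top B\preceq A^\top A+2\xi^2I$. Multiplying by $B_\perp$ on the left and by $B_\perp^\top$ on the right gives
\[
(B_\perp B_\perp^\top-\xi^2I)^2\preceq(AB_\perp^\top)^\top(AB_\perp^\top)+\xi^4I .
\]
The trace of the square root is monotone. Therefore
\[
\|B_\perp\|_F^2\le\|AB_\perp^\top\|_*+2p\xi^2\le\|\Delta\|_*+\xi\le2\sqrt s\,x .
\]
We insert this in \eqref{eq:gap}, together with $D_f(W^\circ,W)\ge\frac\mu8x^2-\Lambda\xi^2$, and maximize each bracket over $x$:
\begin{align*}
\cG&\le\Big(\|R\|_{(r)}x-\frac\mu{16}x^2\Big)+\Big(g(2\sqrt s\,x)^{1/2}-\frac\mu{16}x^2\Big)+\Lambda\xi^2\\
&\le\frac4\mu\|R\|_{(r)}^2+C\Big(\frac{g^4k}\mu\Big)^{1/3}+\Lambda\xi^2 .
\end{align*}
If $\cG\ge\xi$, the last term is at most $\cG/2$. In that case,
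\begin{equation}\label{eq:dichotomy}
g^2\ge c\,\cG^{3/2}\sqrt{\mu/k}\qquad\text{or}\qquad\|R\|_{(r)}^2\ge c\,\mu\cG .
\end{equation}

\paragraph{Step 2: the rate.}
If $\cG_t<\xi$, then \eqref{eq:rate} holds because $\mu T^2\le e^\delta$. Otherwise $\cG_i\ge\xi$ for all $i\le t$. We check the hypothesis of Lemma~\ref{lem:sum} with
\[
v(y):=c\,y^{3/2}\sqrt{\mu/k},\qquad L(y):=C\sqrt{k/(\mu y)} .
\]
Let $i<t$. In the first case of \eqref{eq:dichotomy}, the loss falls at rate $v(\cG_i)$ in one step.

In the second case, let $j$ maximize $l\,\sigma_l(R_i)^3$ over $l\le r$, and let $\rho:=\sigma_j(R_i)$. Then $\|R_i\|_{(r)}^2\le3(j\rho^3)^{2/3}r^{1/3}$. Hence
\[
j\rho^3\ge\frac{c(\mu\cG_i)^{3/2}}{\sqrt r},\qquad\rho\ge c\sqrt{\frac{\mu\cG_i}r}\ge e^{-2\delta/3},\qquad\frac{40\delta}\rho\le L(\cG_i),
\]
where the last bound uses $k\ge\delta^2r$. If $\eta(t-i)>L(\cG_i)$, the window of length $40\delta/\rho$ at $i$ ends before $t$. Since also $s\ge2\delta^8r\ge300\delta j$, Lemma~\ref{lem:progress}(b) applies. It gives the rate
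\[
\frac{cj\rho^3}{\Lambda\kappa\delta^4}\ge c\,\cG_i^{3/2}\sqrt{\frac\mu{\kappa^4\delta^8r}}\ge v(\cG_i).
\]
Lemma~\ref{lem:sum} now gives $\eta t\le C\sqrt{k/(\mu\cG_t)}$, which is \eqref{eq:rate}.

\paragraph{Step 3: the distance to $W^\circ$.}
Let $D:=D_f(W_t,W^\circ)=\cG_t-\ip{\nabla f(W^\circ)}{W_t-W^\circ}$. By \eqref{eq:young} and \eqref{eq:rate},
\[
D+\Lambda\xi^2\le2\cG_t+2\Lambda\xi^2+\frac{8s\lambda^2}\mu\le\frac{Ck}\mu\Big(\lambda^2+\frac1{(\eta t)^2}\Big),
\]
where we used $\Lambda\xi^2\le\xi\le1/(\mu T^2)$. With Lemma~\ref{lem:loss}(c), this proves \eqref{eq:error}.

\paragraph{Step 4: closing the induction.}
Steps 2 and 3 apply at every time $1\le i\le t$. By Lemma~\ref{lem:loss}(b),
\[
\|R_i\|_{(s)}\le\sqrt s\,\lambda+\sqrt{2\Lambda D_f(W_i,W^\circ)} .
\]
Also $\|R_i\|_{(s)}\le2M$. Hence, for $0\le i\le t$,
\[
\|R_i\|_{(s)}\le C\sqrt{\kappa k}\,\big(\lambda+\min\{2M,1/(\eta i)\}\big).
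\]
If $\eta(t+1)\le T$, we sum over $i$ and use the definition of $T$:
\[
\frac1{\sqrt k}\sum_{i\le t}\eta\|R_i\|_{(s)}\le C\sqrt\kappa\,\big(\lambda T+2+\log(1+2MT)\big)\le Cc_1\delta+C\sqrt\kappa\log M .
\]
The constant $C$ does not depend on $c_1$ or $C_1$. So the right-hand side is at most $\delta/2$ when $c_1$ is small and $C_1$ is large. This is \eqref{eq:induction} at time $t+1$. \qed

\subsection{Proofs of the corollaries}\label{app:cor}

Put $T_0:=e^{c_1\delta/\sqrt\kappa}$. We have $\kappa\le M^2$ and $\delta/\sqrt\kappa\ge C_1\log M$. So any given polynomial in $M$ and $\delta$ is at most $T_0^{1/4}$ once $C_1$ is large enough.

\paragraph{Proof of Cor.~\ref{cor:rrr}.}
Assump.~\ref{ass:loss} holds for every $s$. Lemma~\ref{lem:loss}(b), applied to $f-\min f$, gives $\|\nabla f(W^{r,*})\|_F^2\le2\Lambda\mathcal X(W^{r,*})$. So Thm.~\ref{thm:rank} applies with $W^\circ=W^{r,*}$ and $\lambda^2=\Lambda\mathcal X(W^{r,*})/k\le M^2$. Then $T\ge1/M$, and $t=\lfloor T/\eta\rfloor$ satisfies $\eta t\ge T/2$. By \eqref{eq:rate},
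\[
f(W_t)-f(W^{r,*})\le\frac{Ck}\mu\Big(\frac{\kappa\lambda^2}{\delta^2}+\frac1{T_0^2}\Big)\le\frac{C\kappa^2}{\delta^2}\,\mathcal X(W^{r,*})+\frac1{T_0}.
\]
This is the claim. \qed

\paragraph{Proof of Cor.~\ref{cor:stat}.}
We have $\nabla f(W^\star)=-X^\top E/n$ and $\Err(W)=D_f(W,W^\star)$. By Chevet's inequality and Gaussian concentration \citep[\S8.7 and \S5.2]{vershynin2018}, with probability at least $1-e^{-u^2/2}$,
\[
\|X^\top E\|\le\sigma\big(\|X\|_F+(\sqrt p+u)\|X\|\big).
\]
Taking $u=\sqrt p+\sqrt{\tr\Sigma_x/\Lambda}$ gives $\|\nabla f(W^\star)\|\le\lambda$ with the stated probability.

(a) Apply Thm.~\ref{thm:smooth} with $W^\circ=W^\star$ and $\epsilon=\sqrt{\delta^3\lambda\Lambda\varrho^3}$. At $t=t_\epsilon$,
\[
\Err(W_t)\le f(W_t)-f(W^\star)+\lambda\|W_t-W^\star\|_*\le\epsilon+C\lambda N\le C(\epsilon+\delta\lambda\varrho).
\]

(b) We have $1/\lambda\le T$ and $\eta t\ge1/(2\lambda)$. By \eqref{eq:error}, $\Err(W_t)\le Ck\lambda^2/\mu$. It remains to use $\lambda^2\le8\sigma^2\Lambda(d+p)/n$. \qed

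\paragraph{Proof of Cor.~\ref{cor:sensing}.}
The eigenvalue condition gives $\|R_i\|_F^2\ge2f_i/M$, and hence $\|R_i\|\ge\sqrt{f_i}/M$. By Lemma~\ref{lem:progress}(a), Lemma~\ref{lem:sum} applies with $v(y)=cy^{3/2}/(M^4\delta^3)$ and $L(y)=40\delta M/\sqrt y$. So, for every admissible $t\ge1$,
\[
f_t\le\frac b{(\eta t)^2},\qquad b:=CM^8\delta^6 .
\]
Let $t$ be admissible. Then
\[
\sum_{i\le t}\eta\|R_i\|^2\le2M\sum_{i\le t}\eta\min\Big\{2M,\frac b{(\eta i)^2}\Big\}\le CMb .
\]
For $1\le i\le i'\le t+1$, we split $[i,i']$ at the points $2^li$ and apply \eqref{eq:localize} to each piece:
\begin{equation}\label{eq:cauchy}
\|Z_{i'}-Z_i\|_F\le\sum_{l\ge0}\sqrt{\frac{2b}{2^l\eta i}}\le5\sqrt{\frac b{\eta i}} .
\end{equation}
Using \eqref{eq:localize} up to time $\lceil1/\eta\rceil$ and \eqref{eq:cauchy} afterwards, we get $\|Z_{t+1}\|_F\le C\sqrt b$. So $t+1$ is admissible, and by induction all times are. By \eqref{eq:cauchy} the sequence $Z_t$ converges, and $f_t\to0$.

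Finally, Thm.~\ref{thm:rank} applies with $\lambda=0$ and $T=T_0$. At $i=\lfloor T_0/\eta\rfloor$, the bounds \eqref{eq:error} and \eqref{eq:cauchy} give
\[
\|W_\infty-W^\circ\|_F\le\|W_i-W^\circ\|_F+C\sqrt b\,\|Z_\infty-Z_i\|_F\le\frac{C\sqrt k}{\mu T_0}+\frac{Cb}{\sqrt{T_0}}\le T_0^{-1/4}.
\]
This is the claim. \qed

\end{document}
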